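\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib,fullpage,booktabs,graphicx}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\beps}{\bm{\varepsilon}}
\newcommand{\bDelta}{\bm{\Delta}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bopt}{\beta_{\mathrm{opt}}}

\begin{document}
\title{\bf Discrete Load Balancing with Momentum Acceleration:\\
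Sharp Bounds and an Exact-Diffusion Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Second-order diffusion uses momentum to balance load on a network in about $(1-\lambda)^{-1/2}$ rounds, where $1-\lambda$ is the spectral gap. Momentum also amplifies the rounding errors caused by indivisible tokens, and it can ask a node to send more than it holds. We determine the size of both effects. For $n$ nodes of equal speed and maximum degree $d$, the best known bound on the rounding deviation was $\mathcal{O}(d\sqrt{\log n}\,(1-\lambda)^{-3/4})$. We prove that the correct exponent of the gap is $1/4$. With independent rounding on edges, the deviation is $\mathcal{O}(\sqrt{d\log n}\,(1-\lambda)^{-1/4})$, and each of the three factors is necessary for a dense set of momentum parameters. The load reserve needed to avoid overdrafts from an initial imbalance $K$ is $\Theta(\sqrt n K)$ in the worst case, which removes a factor $(1-\lambda)^{-1/2}$ from the previous bound. We also propose a scheme modeled on Exact-Diffusion that keeps the accelerated rate and has deviation $\mathcal{O}(\sqrt{d\log n})$ for every momentum parameter. The proofs adapt a variance decomposition from decentralized stochastic optimization, and they allow unequal node speeds.
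\end{abstract}

\section{Introduction}
Neighborhood load balancing is a basic task in parallel computing, with applications ranging from job scheduling to finite element simulation \citep{cybenko,dfm}. We study it in the following form. Node $i$ of a connected graph has speed $s_i$ and holds $x_i^{(0)}$ indivisible tokens. In each round the loads change according to
\begin{equation}\label{eq:problem}
x_i^{(t+1)}=x_i^{(t)}-\sum_{j\in\mathcal{N}_i}y_{ij}^{(t)},\qquad y_{ij}^{(t)}=-y_{ji}^{(t)}\in\mathbb{Z},
\end{equation}
where $\mathcal{N}_i$ is the set of neighbors of $i$. The aim is to make the loads proportional to the speeds. A diffusion scheme computes a real-valued flow on each edge from local information and rounds it. Its \emph{deviation} is the difference between the resulting loads and those of the \emph{continuous} process, in which nothing is rounded.

The first-order scheme (FOS) of \cite{cybenko} is well understood. With equal speeds, it removes an initial imbalance $K$ in $\mathcal{O}(\log(Kn)/(1-\lambda))$ rounds. \cite{rsw} wrote its deviation as a weighted sum of rounding errors, and \cite{fs} and \cite{bcffs} developed this approach for randomized rounding. For independent rounding on edges, \cite{ss} proved the bound $\mathcal{O}(\sqrt{d\log n})$, which does not involve the spectral gap.

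The second-order scheme (SOS) of \cite{mgs} adds heavy-ball momentum and needs only $\mathcal{O}(\log(Kn)/\sqrt{1-\lambda})$ rounds. Much less is known about its discrete version. \cite{ems} bounded its deviation in the Euclidean norm. For randomized rounding, \cite{abek} obtained the nodewise bound $\mathcal{O}(d\sqrt{\log n}\,(1-\lambda)^{-3/4})$, with a further factor logarithmic in the largest speed. They also showed that a minimum initial load of order $\sqrt nK/\sqrt{1-\lambda}$ prevents negative load in the continuous process. They left the tightening of both bounds open, and we know of no later improvement. The flow imitation method of \cite{abs} reaches discrepancy $\mathcal{O}(d)$ by a different route: the nodes simulate the continuous process and move tokens to follow it. That method does not analyze SOS on the actual loads.

A related difficulty arises in decentralized optimization. Exact-Diffusion (ED), also called D$^2$ \citep{yyzs,tang}, is a second-order recursion on a network driven by differences of noisy gradients. \cite{hclm} added momentum to ED and split the iterates into a pseudo-deterministic part and a linear response to the noise. They solved for this response in each eigendirection before taking norms, and obtained a variance bound that does not depend on the momentum parameter. Their paper does not consider load balancing. We apply its idea with rounding errors in place of gradient noise. Because a rounding error moves load across an edge, its strength in the eigendirection with eigenvalue $\mu$ carries a factor $1-\mu$. This factor cancels the pole of the response at $\mu=1$.

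\begin{table}[ht]
\caption{\footnotesize Orders of the upper bounds for equal speeds, standard edge weights and tuned momentum. Deviation bounds hold with high probability. The reserve is a load per node that prevents negative load in the continuous process. Here $\chi=\min\{\sqrt d,\,1+(1-\lambda)^{1/4}\sqrt{\log n}\}$, and the two rounding rules are defined in Assumption \ref{as:round}.}
\label{tab}
\centering
\resizebox{\textwidth}{!}{
\begin{tabular}{cccccc}
\toprule
Method & Work & Rounding & Rounds & Deviation & Reserve\\
\midrule
FOS & \cite{ss} & edge & $\frac{\log(Kn)}{1-\lambda}$ & $\sqrt{d\log n}$ & $0$\\[3pt]
SOS & \cite{abek} & token & $\frac{\log(Kn)}{\sqrt{1-\lambda}}$ & $d\sqrt{\log n}\,(1-\lambda)^{-3/4}$ & $\frac{\sqrt nK}{\sqrt{1-\lambda}}$\\
\midrule
SOS & Theorems \ref{thm:upper}, \ref{thm:neg} & token & $\frac{\log(Kn)}{\sqrt{1-\lambda}}$ & $\chi\sqrt{d\log n}\,(1-\lambda)^{-1/4}$ & $\sqrt nK$\\[3pt]
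SOS & Theorems \ref{thm:upper}, \ref{thm:neg} & edge & $\frac{\log(Kn)}{\sqrt{1-\lambda}}$ & $\sqrt{d\log n}\,(1-\lambda)^{-1/4}$ & $\sqrt nK$\\[3pt]
EDB & Theorem \ref{thm:edb} & edge & $\frac{\log(Kn)}{\sqrt{1-\lambda}}$ & $\sqrt{d\log n}$ & not studied\\
\bottomrule
\end{tabular}}
\end{table}

We make three contributions, which Table \ref{tab} compares with earlier work.
\begin{enumerate}
\item We lower the exponent of the spectral gap in the deviation of SOS from $3/4$ to $1/4$ and prove matching lower bounds. On some graphs, SOS with the optimal momentum even drives loads that differ by at most one to a lasting imbalance of $n^{1/2-o(1)}$.
\item We propose Exact-Diffusion Balancing (EDB), which combines the speed of SOS with the deviation bound of FOS.
\item We show that the worst-case reserve against negative load in continuous SOS is $\Theta(\sqrt nK)$, and we bound the extra reserve that rounding requires.
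\end{enumerate}

Section 2 fixes the model. Section 3 describes SOS and derives EDB. Section 4 states the results, and the appendices contain all proofs.

\section{Preliminaries}
\subsection{Notations}
The graph $\mathcal{G}=(\mathcal{V},\mathcal{E})$ has $n\ge2$ nodes, degrees $d_i$ and maximum degree $d$. Orient each edge arbitrarily. The column of the incidence matrix $\bB$ for the edge $(i,j)$ is $\mathbf{e}_i-\mathbf{e}_j$, so \eqref{eq:problem} reads $\bx^{(t+1)}=\bx^{(t)}-\bB\by^{(t)}$. Edge $e$ has a weight $\alpha_e>0$. Put $a_i=\sum_{e\ni i}\alpha_e$ and $D=1/\min_e\alpha_e$. With $\bA=\mathrm{diag}(\alpha_e)$ and $\bS=\mathrm{diag}(s_i)$, define
\[
\bF=\bA\bB^\top\bS^{-1},\qquad \bM=\bI-\bB\bF,\qquad \bC=\bS^{-1/2}\bB\bA^{1/2},\qquad \bW=\bI-\bC\bC^\top .
\]
Then $\bM=\bS^{1/2}\bW\bS^{-1/2}$. The symmetric matrix $\bW$ has eigenvalues $1=\lambda_1\ge\dots\ge\lambda_n$ and orthonormal eigenvectors $\mathbf{u}_j$. Let $\lambda=\max_{j\ge2}|\lambda_j|$.

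Write $\mathbf{s}=(s_1,\dots,s_n)^\top$, $s=\sum_is_i$ and $\bar x=s^{-1}\sum_ix_i^{(0)}$. The balanced vector is $\bar x\mathbf{s}$, and the initial imbalance is $K=\max_i|x_i^{(0)}-\bar xs_i|$. For a node $k$, let $w_{kj}=s_k\langle\mathbf{u}_j,\mathbf{e}_k\rangle^2$. Since $\mathbf{u}_1=\bS^{1/2}\mathbf{1}/\sqrt s$, we have
\[
\tilde s_k:=\sum_{j\ge2}w_{kj}=s_k(1-s_k/s).
\]
For unit speeds, $\tilde s_k=1-1/n$. We use $\|\cdot\|$ for the Euclidean norm, $\{z\}$ for the fractional part and $\log$ for the natural logarithm.

\subsection{Assumptions}
Both assumptions below are in force throughout.

\begin{assumption}\label{as:net}
{\bf(Network)} The graph is connected, $s_i\ge1$ for every node, and $\alpha_{ij}\le1/(\max\{d_i,d_j\}+1)$ for every edge.
\end{assumption}
\begin{remark}
This covers the standard weights $1/(\max\{d_i,d_j\}+1)$, $1/(d+1)$ and $1/(2d)$, all of which have $D\le2d$. It implies $a_i<1$ and $\lambda<1$; see Lemma \ref{lem:res}.
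\end{remark}

\begin{assumption}\label{as:round}
{\bf(Rounding)} The integer flow $\by^{(t)}$ is obtained from a scheduled flow $\hat\by^{(t)}$ by one of two rules, with fresh randomness in each round.
\begin{enumerate}
\item[(1)] Edge rounding. Independently for each edge, $y_e=\lfloor\hat y_e\rfloor+1$ with probability $\{\hat y_e\}$, and $y_e=\lfloor\hat y_e\rfloor$ otherwise.
\item[(2)] Token rounding. Node $i$ sends $\lfloor|\hat y_e|\rfloor$ tokens over each edge whose scheduled flow leaves $i$. Let $f_e=\{|\hat y_e|\}$ and $h_i=\lceil\sum_ef_e\rceil$, with the sum over these edges. Each of $h_i$ further tokens independently leaves over $e$ with probability $f_e/h_i$, and stays with the remaining probability.
\end{enumerate}
\end{assumption}
\begin{remark}
Edge rounding is the rule analyzed by \cite{ss}, and token rounding is the rule of \cite{abek}. Under both, the error $\beps^{(t)}=\by^{(t)}-\hat\by^{(t)}$ has conditional mean zero and entries of absolute value at most $d$. The processes are defined for loads of either sign. Section \ref{sec:neg} gives conditions under which no node is overdrawn.
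\end{remark}

\section{Proposed Method}
\subsection{Drawbacks of the Second-Order Scheme}
For $\beta\in[1,2)$, SOS schedules the flows
\begin{equation}\label{eq:sos}
\hat\by^{(0)}=\bF\bx^{(0)},\qquad \hat\by^{(t)}=(\beta-1)\by^{(t-1)}+\beta\bF\bx^{(t)}\quad(t\ge1).
\end{equation}
The case $\beta=1$ is FOS. Write $\gamma=2-\beta$. The optimal parameter is $\bopt=2/(1+\sqrt{1-\lambda^2})$, for which
\begin{equation}\label{eq:gamma}
\sqrt{1-\lambda}\le\gamma\le2\sqrt{2(1-\lambda)}.
\end{equation}
Eliminating the flows gives, for $t\ge1$,
\begin{equation}\label{eq:sosx}
\bx^{(t+1)}=\beta\bM\bx^{(t)}-(\beta-1)\bx^{(t-1)}-\bB\beps^{(t)}.
\end{equation}
If $\beta\ge\bopt$, then $\beta^2\lambda^2\le4(\beta-1)$. Both characteristic roots then have modulus $\sqrt{1-\gamma}$ in every eigendirection $j\ge2$. Thus each rounding error survives for about $1/\gamma$ rounds, even in directions that FOS would damp at once.

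\subsection{From Exact-Diffusion to a Corrected Scheme}
The homogeneous part of ED is $\bx^{(t+1)}=\bM(2\bx^{(t)}-\bx^{(t-1)})$. It differs from SOS in that the extrapolated vector passes through $\bM$, which damps the fast directions. In addition, ED receives its noise as a difference of consecutive terms, which protects the slow directions. Algorithm \ref{alg} obtains the first property by computing flows from extrapolated loads. It obtains the second by remembering the scheduled flow instead of the rounded one.

\begin{algorithm}[ht]
\caption{Exact-Diffusion Balancing (EDB)}\label{alg}
\begin{algorithmic}
\State \textbf{Initialization:} Choose $\omega\in[0,1)$. Set $\bx^{(-1)}=\bx^{(0)}$ and $\hat\by^{(-1)}=\mathbf{0}$.
\For{$t=0,1,2,\dots$}
\State Exchange the integer loads $x_i^{(t)}$ with the neighbors;
\State Extrapolate: $\phi_i^{(t)}=\big((1+\omega)x_i^{(t)}-\omega x_i^{(t-1)}\big)/s_i$;
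\State Schedule: $\hat y_{ij}^{(t)}=\omega\hat y_{ij}^{(t-1)}+\alpha_{ij}\big(\phi_i^{(t)}-\phi_j^{(t)}\big)$;
\State Obtain $\by^{(t)}$ by edge rounding and move the tokens as in \eqref{eq:problem};
\EndFor
\end{algorithmic}
\end{algorithm}

Put $\beps^{(-1)}=\mathbf{0}$. Since $-\bB\hat\by^{(t-1)}=\bx^{(t)}-\bx^{(t-1)}+\bB\beps^{(t-1)}$, the loads of EDB satisfy
\begin{equation}\label{eq:edbx}
\bx^{(t+1)}=\bM\big((1+\omega)\bx^{(t)}-\omega\bx^{(t-1)}\big)-\bB\big(\beps^{(t)}-\omega\beps^{(t-1)}\big).
\end{equation}
At $\omega=1$ this has the form of the error recursion in Lemma 3 of \cite{hclm}. Without rounding, it is the method of \cite{nesterov} applied to a quadratic. For additive white noise, \cite{mrj} showed that Nesterov's method can amplify noise much less than the heavy-ball method. Remark \ref{rem:both} explains why that change alone is not enough here.

\section{Convergence Analysis}
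\subsection{Auxiliary Variables}
Let $\tilde\bx^{(t)}$ and $\tilde\by^{(t)}$ be the loads and flows of the continuous process started at $\bx^{(0)}$. The deviation is $\bDelta^{(t)}=\bx^{(t)}-\tilde\bx^{(t)}$. For SOS we have $\tilde\bx^{(t)}=P_t(\bM)\bx^{(0)}$ and $\tilde\by^{(t)}=\bF R_t(\bM)\bx^{(0)}$, where the polynomials $P_t(\mu)$ and $R_t(\mu)$ are given by
\begin{equation}\label{eq:PR}
P_0=R_0=1,\qquad P_t=P_{t-1}-(1-\mu)R_{t-1},\qquad R_t=(\beta-1)R_{t-1}+\beta P_t .
\end{equation}
The continuous part can be bounded without reference to the spectral gap.

\begin{lemma}\label{lem:cont}
For SOS with any $\beta\in[1,2)$, every node $k$ and every $t\ge0$,
\[
|\tilde x_k^{(t)}-\bar xs_k|\le\sqrt{\tilde s_kn}\,K,\qquad \sum_{e\ni k}|\tilde y_e^{(t)}|\le\sqrt{2n}\,K .
\]
\end{lemma}

\subsection{Variance Decomposition of the Deviation}
Define polynomials by $Q_{-1}=Q'_{-1}=0$, $Q_0=Q'_0=1$ and
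\[
Q_{r+1}=\beta\mu Q_r-(\beta-1)Q_{r-1},\qquad Q'_{r+1}=(1+\omega)\mu Q'_r-\omega\mu Q'_{r-1}.
\]
Let $H_r=Q_r$ for SOS and $H_r=Q'_r-\omega Q'_{r-1}$ for EDB. In both schemes $\bDelta^{(0)}=\mathbf{0}$ and $\bDelta^{(1)}=-\bB\beps^{(0)}$. Hence \eqref{eq:sosx} and \eqref{eq:edbx} give
\begin{equation}\label{eq:dec}
\bDelta^{(t)}=-\sum_{r=0}^{t-1}H_r(\bM)\bB\beps^{(t-1-r)},\qquad
\Delta_k^{(t)}=-\sum_{r=0}^{t-1}\big\langle\bc_{k,r},\beps^{(t-1-r)}\big\rangle,
\end{equation}
where $\bc_{k,r}=\bB^\top H_r(\bM)^\top\mathbf{e}_k$. For SOS this representation is due to \cite{abek}. The next lemma evaluates the total weight of the coefficients exactly. Let $m$ be the least positive integer with $\sum_{r\ge m}(r+1)^2(1-\gamma)^r\le1/2$, so that $m=\mathcal{O}(\gamma^{-1}\log(2/\gamma))$.

\begin{lemma}\label{lem:sos}
Let $\Gamma_k=\sum_{j\ge2}w_{kj}/(1+\lambda_j)$. Then $\frac12\tilde s_k\le\Gamma_k\le\frac52\tilde s_k$ and $\tilde s_k\le1/(1-\lambda)$. For SOS with any $\beta\in[1,2)$,
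\[
\sum_{r\ge0}\|\bA^{1/2}\bc_{k,r}\|^2=\frac{\Gamma_k}{\beta\gamma},\qquad \sup_{r\ge0}\|\bA^{1/2}\bc_{k,r}\|^2\le\Gamma_k .
\]
If $\beta\ge\bopt$, the terms with $r<m$ make up at least half of this sum, and $\sum_{r<m}Q_r(\lambda_j)^2\ge1/(4\gamma)$ for all $j\ge2$.
\end{lemma}

For EDB the same sum is bounded uniformly in the momentum.

\begin{lemma}\label{lem:edb}
Suppose that $a_i\le1/2$ for all $i$. For EDB with any $\omega\in[0,1)$,
\[
\sum_{r\ge0}\|\bA^{1/2}\bc_{k,r}\|^2\le2\tilde s_k .
\]
\end{lemma}

\subsection{Deviation of the Second-Order Scheme}
\begin{theorem}\label{thm:upper}
Run SOS with any $\beta\in[1,2)$ from any initial load, and let $V_k=5D\tilde s_k/(2\gamma)$. For every $k$ and $t$ we have $\E(\Delta_k^{(t)})^2\le V_k$. For every $\ell>0$, with probability at least $1-2e^{-\ell}$,
\[
|\Delta_k^{(t)}|\le
\begin{cases}
\sqrt{V_k\ell/2}&\text{under edge rounding,}\\[2pt]
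\sqrt{V_k\ell}\,\min\big\{\sqrt{2d},\ 2+\sqrt{\gamma\ell}\big\}&\text{under token rounding.}
\end{cases}
\]
\end{theorem}

Taking $\beta=\bopt$, $D\le2d$ and $\ell$ of order $\log n$ gives the deviation bounds in Table \ref{tab}, by \eqref{eq:gamma}. With unequal speeds these bounds are multiplied by $\sqrt{\tilde s_k}\le\min\{\sqrt{s_k},(1-\lambda)^{-1/2}\}$. They are therefore never of larger order than the bound of \cite{abek}, and they do not contain its logarithm of the largest speed.

An upper bound on the coefficients does not show that rounding errors actually occur, because scheduled flows might be nearly integral. The next two theorems exclude this in different ways.

\begin{theorem}\label{thm:lower}
Let the speeds be integers, let $\alpha_e=1/D$ for an integer $D$, and suppose that $\bM$ is nonsingular, as it is whenever $D>2d$. There is a number $p_0$, depending only on the network, such that the following holds for SOS with every $\beta=b/p\in[\bopt,2)$, where $b$ is an integer and $p\ge p_0$ is prime.
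\begin{enumerate}
\item[(1)] Under edge rounding, for each node $k$ there is a nonnegative integer initial load with
\[
\E\max_{t\le nm+1}\big(\Delta_k^{(t)}\big)^2\ge c\,\frac{D\tilde s_k}{\gamma}\min\Big\{\log n,\frac1\gamma\Big\},
\]
where $c>0$ is an absolute constant.
\item[(2)] Under token rounding with unit speeds, there is a nonnegative integer initial load with
\[
\max_{t\le2m}\frac1n\E\|\bDelta^{(t)}\|^2\ge\frac1{64\gamma}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The theorem applies to every connected graph, and its values of $\beta$ are dense in $[\bopt,2)$. Suppose that $\log n=\mathcal{O}(1/\gamma)$ and that $1/\gamma$ is polynomial in $n$, as on cycles and on tori of fixed dimension with $\beta$ near $\bopt$. Then part (1) matches Theorem \ref{thm:upper}, after a union bound over the rounds, up to a constant factor.
\end{remark}

Theorem \ref{thm:lower} uses very large initial loads and need not cover $\bopt$ itself. The following result has neither restriction, and it bounds the distance from balance as well as the deviation.

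\begin{theorem}\label{thm:stall}
Let $\mathcal{G}$ be $d$-regular and triangle-free with $d\ge199$, unit speeds and $\alpha_e=1/(d+1)$. Suppose that the initial loads take two consecutive integer values, and that every node has at least $d/4$ neighbors with the other value. Run SOS with edge rounding and $\max\{3/2,\bopt\}\le\beta<2$. Then for every node $k$ and every $t$ with $m<t\le e^{d/2000}/(2n)$,
\[
\E\big(x_k^{(t)}-\bar x\big)^2\ge\E\big(\Delta_k^{(t)}\big)^2\ge\frac1{120\gamma}.
\]
\end{theorem}

\begin{remark}\label{rem:example}
A maximum cut provides such an initial load. As an example, take the Cartesian product of the complete bipartite graph $K_{h,h}$ with a cycle of length $L$, where $h=\lceil C\log L\rceil$. Here $d=\Theta(\log n)$ and $1-\lambda=\Theta(1/(dL^2))$. For a large constant $C$, the range of $t$ extends beyond any prescribed power of $n$. Throughout that range, the root mean square deviation of each node at $\beta=\bopt$ is $\Omega((1-\lambda)^{-1/4})$ and $\mathcal{O}(\sqrt{\log n}\,(1-\lambda)^{-1/4})$. Both are $n^{1/2+o(1)}$, so the exponent $1/4$ cannot be lowered.
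\end{remark}

\subsection{Deviation of the Corrected Scheme}
\begin{theorem}\label{thm:edb}
Suppose that $a_i\le1/2$ for all $i$, and run EDB with any $\omega\in[0,1)$. For every $k$, $t$ and $\ell>0$, we have $|\Delta_k^{(t)}|\le\sqrt{D\tilde s_k\ell}$ with probability at least $1-2e^{-\ell}$. If $\omega=(1-\sqrt{1-\lambda})/(1+\sqrt{1-\lambda})$, then on the same event
\[
|x_k^{(t)}-\bar xs_k|\le\sqrt{\tilde s_k}\Big((2t+1)\big(1-\sqrt{1-\lambda}\big)^t\sqrt nK+\sqrt{D\ell}\Big).
\]
\end{theorem}

With unit speeds and $\alpha_e=1/(2d)$, all loads are thus within $\mathcal{O}(\sqrt{d\log n})$ of the average after $\mathcal{O}(\log(Kn)/\sqrt{1-\lambda})$ rounds, with high probability. On the graphs of Remark \ref{rem:example}, the remaining imbalance is $\mathcal{O}(\log n)$.

\begin{remark}\label{rem:both}
The proof bounds $(1-\mu)\sum_rH_r(\mu)^2$ by $2$ for all $\mu\in[0,1)$, and this needs both features of ED. By Lemma \ref{lem:sum}, differencing the errors in SOS would give the value $(\gamma^2+2(\beta-1)(1-\mu))/(\beta\gamma(1+\mu))$, which has order $1/\gamma$ at $\mu=0$. Extrapolation without differencing would give $(1+\omega\mu)/((1-\omega\mu)(1+\mu+2\omega\mu))$, which has order $(1-\lambda)^{-1/2}$ at $\mu=\lambda$ for the tuned $\omega$.
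\end{remark}

\subsection{Negative Load}\label{sec:neg}
Following \cite{abek}, we require each node to cover its outgoing flow before it receives anything. Node $k$ is \emph{overdrawn} in round $t$ if $x_k^{(t)}<\sum_{j\in\mathcal{N}_k}\max\{y_{kj}^{(t)},0\}$.

\begin{theorem}\label{thm:neg}
Consider SOS with $\beta\in[1,2)$.
\begin{enumerate}
\item[(1)] If $\bar x\ge\frac52\sqrt nK$, the continuous process never overdraws a node.
\item[(2)] Under edge rounding, if $\bar x\ge\frac52\sqrt nK+3\sqrt{D(d+\ell)/\gamma}$, then with probability at least $1-3nTe^{-\ell}$ no node is overdrawn in the first $T$ rounds. The same holds under token rounding if the second term is multiplied by $2\sqrt d$.
\item[(3)] For every sufficiently large $n\equiv1\pmod4$ there is a graph, with unit speeds and $\alpha_e=1/(2d)$, that has the following property. Whenever $\beta\ge\bopt$ and $K\le\bar x<\sqrt nK/6$, some nonnegative initial load with average $\bar x$ and imbalance $K$ produces a negative load in the continuous process.
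\end{enumerate}
\end{theorem}

\begin{remark}
For unit speeds, $\bar x$ is at least the minimum initial load, so parts (1) and (2) also hold with that minimum in place of $\bar x$. For the discrete process, \cite{abek} required a load of order $(\sqrt nK+d^2)/\sqrt{1-\lambda}$ together with a condition on the gap. Part (2) needs no such condition.
\end{remark}

\section{Conclusions}
On networks of equal speeds, heavy-ball acceleration multiplies the rounding deviation by $(1-\lambda)^{-1/4}$, and it requires a worst-case reserve of order $\sqrt nK$. The structure of Exact-Diffusion removes the first cost while keeping the accelerated rate.

Some finer questions remain. For token rounding, our lower bound fixes the exponent of the gap but not the dependence on the degree. For edge rounding at exactly $\bopt$, the upper and lower bounds in Remark \ref{rem:example} differ by a factor $\sqrt{\log n}$.

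\appendix
\section{Some Basic Properties}
The first lemma is the classical Yule--Walker computation for a second-order autoregression.

\begin{lemma}\label{lem:sum}
Let $0\le\psi<1$ and $|\phi|<1+\psi$. Let $q_{-1}=0$, $q_0=1$ and $q_{r+1}=\phi q_r-\psi q_{r-1}$. For every real $\theta$,
\[
\sum_{r\ge0}(q_r-\theta q_{r-1})^2=\frac{(1-\theta)^2(1+\psi)+2\theta(1+\psi-\phi)}{(1-\psi)\big((1+\psi)^2-\phi^2\big)}.
\]
If $\phi^2\le4\psi$, then $|q_r|\le(r+1)\psi^{r/2}$.
\end{lemma}
\begin{proof}
The roots $u,v$ of $z^2-\phi z+\psi$ lie in the open unit disk, and $q_r=\sum_{i=0}^ru^iv^{r-i}$. So all the series below converge. If $\phi^2\le4\psi$, then $|u|=|v|=\sqrt\psi$, which gives the last claim.

Let $\Sigma_0=\sum_rq_r^2$ and $\Sigma_1=\sum_rq_rq_{r-1}$. Multiplying the recursion by $q_r$ and summing gives $(1+\psi)\Sigma_1=\phi\Sigma_0$. Squaring it and summing gives $\Sigma_0-1=(\phi^2+\psi^2)\Sigma_0-2\phi\psi\Sigma_1$. Hence
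\[
(\Sigma_0,\Sigma_1)=\frac{(1+\psi,\ \phi)}{(1-\psi)((1+\psi)^2-\phi^2)}.
\]
The required sum is $(1+\theta^2)\Sigma_0-2\theta\Sigma_1$.
\end{proof}

Taking $\phi=\beta\mu$ and $\psi=\beta-1$, we obtain for $|\mu|<1$
\begin{equation}\label{eq:Qsum}
\sum_{r\ge0}Q_r(\mu)^2=\frac1{\beta\gamma(1-\mu^2)},\qquad
\sum_{r\ge0}\big(Q_r(\mu)-Q_{r-1}(\mu)\big)^2=\frac2{\beta\gamma(1+\mu)}.
\end{equation}
The second identity also holds at $\mu=1$, where $Q_r-Q_{r-1}=(\beta-1)^r$.

\begin{lemma}\label{lem:energy}
For $|\mu|<1$, $\beta\in[1,2)$ and $t\ge0$,
\[
(1-\mu^2)Q_t(\mu)^2\le1,\qquad |P_t(\mu)|\le1,\qquad (1-\mu)R_t(\mu)^2\le2 .
\]
\end{lemma}
\begin{proof}
For a solution of $z_{t+1}=\beta\mu z_t-(\beta-1)z_{t-1}$, put $J_t=z_t^2-2\mu z_tz_{t-1}+z_{t-1}^2$. Then
\[
J_{t+1}-J_t=(z_{t+1}-z_{t-1})(z_{t+1}+z_{t-1}-2\mu z_t)=-\frac\gamma\beta(z_{t+1}-z_{t-1})^2\le0 .
\]
Completing squares shows that $J_t\ge(1-\mu^2)z_t^2$ and $J_t\ge\frac{1+\mu}2(z_t-z_{t-1})^2$. For $z_t=Q_t$ we have $J_0=1$, which gives the first bound. By \eqref{eq:PR}, $P_t$ solves the same recursion with $P_0=1$ and $P_1=\mu$, so that $J_1=1-\mu^2$. This gives $|P_t|\le1$ and $(1-\mu)^2R_t^2=(P_{t+1}-P_t)^2\le2(1-\mu)$.
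\end{proof}

\begin{lemma}\label{lem:res}
The matrix $\bI+\bW$ is positive definite, and $[(\bI+\bW)^{-1}]_{kk}\le\frac12+\frac{a_k}{s_k}\le\frac32$ for all $k$. Moreover, $\lambda<1$.
\end{lemma}
\begin{proof}
For any $\mathbf{u}$ and $\mathbf{v}=\bS^{-1/2}\mathbf{u}$,
\[
\mathbf{u}^\top(\bI+\bW)\mathbf{u}=\sum_{(i,j)\in\mathcal{E}}\alpha_{ij}(v_i+v_j)^2+2\sum_i(s_i-a_i)v_i^2 .
\]
Assumption \ref{as:net} gives $s_j-a_j\ge1/(d_j+1)\ge\alpha_{kj}$ for $j\in\mathcal{N}_k$. So the form is positive definite and $\lambda_n>-1$. Connectivity gives $\lambda_2<1$.

Keep only the edges at $k$ and the nodes in $\mathcal{N}_k\cup\{k\}$, and use $(v_k+v_j)^2+2v_j^2\ge\frac23v_k^2$. With $z=a_k/s_k\in[0,1]$, the form is at least $(2-\frac43z)u_k^2$. Choosing $\mathbf{u}=(\bI+\bW)^{-1}\mathbf{e}_k$ yields $[(\bI+\bW)^{-1}]_{kk}\le(2-\frac43z)^{-1}$. This convex function of $z$ agrees with $\frac12+z$ at $z=0$ and $z=1$, so it is at most $\frac12+z$.
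\end{proof}

\begin{lemma}\label{lem:conc}
Let $Z=\sum_\tau\langle\bc_\tau,\beps^{(\tau)}\rangle$ be a finite sum with deterministic coefficients, where $\sum_\tau\|\bc_\tau\|^2\le V$ and $\|\bc_\tau\|_\infty\le c_*$. Then $\E Z^2\le V$. Moreover, $\mathbb{P}(Z>z)\le e^{-\ell}$ for $z=\sqrt{V\ell/2}$ under edge rounding, and for $z=\min\{\sqrt{2dV\ell},\,2\sqrt{V\ell}+c_*\ell\}$ under token rounding.
\end{lemma}
\begin{proof}
Condition on the past and consider one round. Under edge rounding the errors are independent and each lies in an interval of length one. Hence $\langle\bc,\beps\rangle$ has variance at most $\|\bc\|^2/4$, and Hoeffding's lemma gives $\E e^{\langle\bc,\beps\rangle}\le e^{\|\bc\|^2/8}$.

Under token rounding, orient each edge along its scheduled flow, which only changes signs of coefficients. An extra token at $i$ contributes $c_e$ with probability $f_e/h_i$, and zero if it stays. The total variance is therefore at most $\sum_ef_ec_e^2\le\|\bc\|^2$. Each contribution lies in an interval of length $2\max_e|c_e|$, with the maximum over edges leaving $i$, and $h_i\le d$. Hoeffding's lemma gives $\E e^{\langle\bc,\beps\rangle}\le e^{d\|\bc\|^2/2}$. If $\|\bc\|_\infty\le1$, then applying $1+z\le e^z$ to each token also gives
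\[
\E e^{\langle\bc,\beps\rangle}\le\exp\Big(\sum_ef_e(e^{c_e}-1-c_e)\Big)\le e^{\|\bc\|^2}.
\]

Different rounds are orthogonal, so $\E Z^2\le V$. Successive conditioning bounds $\E e^{\theta Z}$ by $e^{\theta^2V/8}$ under edge rounding. Under token rounding it gives $e^{d\theta^2V/2}$ for all $\theta$, and $e^{\theta^2V}$ for $0<\theta\le1/c_*$. Markov's inequality now gives the three thresholds, with $\theta=\min\{\sqrt{\ell/V},1/c_*\}$ for the last one.
\end{proof}

\section{Proof of Lemmas}
\begin{proof}[Proof of Lemma \ref{lem:cont}]
Let $\bz=\bS^{-1/2}(\bx^{(0)}-\bar x\mathbf{s})$. Then $\bz\perp\mathbf{u}_1$ and $\|\bz\|\le\sqrt nK$. Since $\bM\mathbf{s}=\mathbf{s}$, $\bF\mathbf{s}=\mathbf{0}$ and $P_t(1)=1$,
\[
\tilde\bx^{(t)}-\bar x\mathbf{s}=\bS^{1/2}P_t(\bW)\bz,\qquad \bA^{-1/2}\tilde\by^{(t)}=\bC^\top R_t(\bW)\bz .
\]
Expand the first expression in $\mathbf{u}_2,\dots,\mathbf{u}_n$. The Cauchy--Schwarz inequality and Lemma \ref{lem:energy} bound its $k$th entry by $\sqrt{\tilde s_k}\|\bz\|$. The second expression has squared norm $\sum_{j\ge2}(1-\lambda_j)R_t(\lambda_j)^2\langle\mathbf{u}_j,\bz\rangle^2\le2\|\bz\|^2$. By Cauchy--Schwarz again, $\sum_{e\ni k}|\tilde y_e^{(t)}|\le\sqrt{2a_k}\|\bz\|$, and $a_k<1$.
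\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sos}]
For either scheme, $\bA^{1/2}\bc_{k,r}=\sqrt{s_k}\,\bC^\top H_r(\bW)\mathbf{e}_k$. Since $\bC\bC^\top=\bI-\bW$,
\begin{equation}\label{eq:modes}
\|\bA^{1/2}\bc_{k,r}\|^2=\sum_{j\ge2}w_{kj}(1-\lambda_j)H_r(\lambda_j)^2 .
\end{equation}
For SOS, the value of the sum over $r$ follows from \eqref{eq:Qsum}, and the bound on each term follows from Lemma \ref{lem:energy}.

Let $\beta\ge\bopt$ and $j\ge2$. Lemma \ref{lem:sum} and the definition of $m$ give $\sum_{r\ge m}Q_r(\lambda_j)^2\le1/2$. The full sum is at least $Q_0^2=1$, so the terms with $r<m$ make up at least half of it. By \eqref{eq:Qsum} the full sum is also at least $1/(2\gamma)$. This proves both claims about $m$.

It remains to bound $\Gamma_k$ and $\tilde s_k$. Clearly $\Gamma_k\ge\tilde s_k/2$. Next,
\[
a_k=s_k(\bI-\bW)_{kk}=\sum_{j\ge2}w_{kj}(1-\lambda_j)\in\big[(1-\lambda)\tilde s_k,\ 2\tilde s_k\big].
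\]
Hence $\tilde s_k\le1/(1-\lambda)$, and Lemma \ref{lem:res} gives
\[
\Gamma_k=s_k[(\bI+\bW)^{-1}]_{kk}-\frac{s_k^2}{2s}\le\frac{\tilde s_k}2+a_k\le\frac52\tilde s_k .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:edb}]
We have $\mathbf{v}^\top\bB\bA\bB^\top\mathbf{v}\le2\sum_ia_iv_i^2\le\mathbf{v}^\top\bS\mathbf{v}$, so $\bW$ is positive semidefinite. For $\mu\in[0,1)$, apply Lemma \ref{lem:sum} with $\phi=(1+\omega)\mu$, $\psi=\omega\mu$ and $\theta=\omega$. Here $1+\psi-\phi=1-\mu$, so
\[
(1-\mu)\sum_{r\ge0}H_r(\mu)^2=\frac{(1-\omega)^2(1+\omega\mu)+2\omega(1-\mu)}{(1-\omega\mu)(1+\mu+2\omega\mu)}\le(1-\omega)+2\omega\le2 .
\]
The first inequality uses $1-\omega\mu\ge\max\{1-\omega,1-\mu\}$. Now sum \eqref{eq:modes} over $r$.
\end{proof}

\section{Proof of Theorems \ref{thm:upper} and \ref{thm:edb}}
\begin{proof}[Proof of Theorem \ref{thm:upper}]
Since $\|\bc\|^2\le D\|\bA^{1/2}\bc\|^2$, Lemma \ref{lem:sos} gives $\sum_r\|\bc_{k,r}\|^2\le V_k$ and $\|\bc_{k,r}\|_\infty^2\le\gamma V_k$. Apply Lemma \ref{lem:conc} to both signs of \eqref{eq:dec}.
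\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:edb}]
The deviation bound follows from Lemmas \ref{lem:edb} and \ref{lem:conc} with $V=2D\tilde s_k$. With $\bz$ as in the proof of Lemma \ref{lem:cont}, the continuous process satisfies
\[
\tilde\bx^{(t)}-\bar x\mathbf{s}=\bS^{1/2}\big(Q'_t(\bW)-\omega\bW Q'_{t-1}(\bW)\big)\bz .
\]
For the stated $\omega$, we have $4\omega/(1+\omega)^2=\lambda$ and $\sqrt{\omega\lambda}=1-\sqrt{1-\lambda}$. Thus $(1+\omega)^2\mu^2\le4\omega\mu$ for all $\mu\in[0,\lambda]$. Lemma \ref{lem:sum} then gives $|Q'_t(\mu)-\omega\mu Q'_{t-1}(\mu)|\le(2t+1)(1-\sqrt{1-\lambda})^t$ on this interval. The Cauchy--Schwarz inequality completes the proof, as in Lemma \ref{lem:cont}.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}
We choose the initial load at random so that each round reads one new base-$p$ digit of it. It suffices to prove the bounds on average over this choice. Put $T=nm$ and $g(z)=\{z\}(1-\{z\})$.

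\paragraph{Step 1: the continuous flows modulo one.}
Fix a positive integer $N$ such that $N\bF$ is integral. Then $N\bM$ and $N(\bI+\bM)$ are integral, and they are nonsingular by hypothesis and by Lemma \ref{lem:res}. Let $p_0$ exceed $N$, the absolute values of their determinants, and the absolute values of all entries of $N\bF$ and $N\bB\bF$. Since $\lambda>0$, we have $1<\beta<2$, so $p$ does not divide $b$.

By \eqref{eq:PR}, $R_t=(\beta\mu-1)R_{t-1}+\beta P_{t-1}$. Induction shows that, for $t\ge1$, both $P_t$ and $R_t$ lie in $\mathbb{Z}[\beta,\mu]$ and have degree at most $t$ in $\mu$. As polynomials in $\beta$, $P_t$ has degree at most $t-1$, and $R_t$ has leading term $\beta^t\mu^{t-1}(1+\mu)$. Hence $\bG_t=p^tN^{T+1}\bF R_t(\bM)$ is integral for $0\le t\le T$, and for $1\le t\le T$,
\[
\bG_t\equiv b^tN^{T-t}(N\bF)(N\bM)^{t-1}\big(N(\bI+\bM)\big)\pmod p .
\]
The rows of $N\bF$ and $N\bB\bF$ are nonzero modulo $p$, and the other factors are invertible modulo $p$. So every row of $\bG_t$ and of $\bB\bG_t$ is nonzero modulo $p$.

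Let $\bm\xi_1,\dots,\bm\xi_T$ be independent and uniform on $\{0,\dots,p-1\}^n$. For a nonnegative integer vector $\mathbf{w}$ chosen below, set
\[
\bx^{(0)}=N^{T+1}\Big(\sum_{\tau=1}^Tp^{\tau-1}\bm\xi_\tau+p^T\mathbf{w}\Big).
\]
Then $\tilde\by^{(0)}$ is integral. For $1\le t\le T$, the flow $\tilde\by^{(t)}$ is congruent modulo one to $\bG_t\bm\xi_t/p$ plus a function of $\bm\xi_1,\dots,\bm\xi_{t-1}$.

\paragraph{Step 2: every round creates variance.}
The difference $\hat\by^{(t)}-\tilde\by^{(t)}$ is a fixed linear function of the earlier errors. It is therefore bounded, for $t\le T$, independently of $\bx^{(0)}$. Choose an integer vector $\mathbf{w}_0$ such that no entry of $\bG_t\mathbf{w}_0$ vanishes for $0\le t\le T$. Let $\mathbf{w}$ be a large multiple of $\mathbf{w}_0$, plus a multiple of $\mathbf{s}$ that makes it nonnegative. The latter does not change any flow. The signs of all scheduled flows up to round $T$ are now deterministic.

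Under either rule, the error is a function of these signs, the fractional parts of the scheduled flows, and fresh coins. Let $\mathcal{F}_t$ be generated by $\bm\xi_1,\dots,\bm\xi_t$ and the coins of rounds $0,\dots,t$. By induction, $\beps^{(t)}$ is $\mathcal{F}_t$-measurable. It has mean zero given $\mathcal{F}_{t-1}$ and $\bm\xi_t$. Given $\mathcal{F}_{t-1}$, each entry of $\hat\by^{(t)}$ and of $\bB\hat\by^{(t)}$ is, modulo one, uniform on a translate of $\{0,1/p,\dots,(p-1)/p\}$. Direct summation gives
\[
\frac1p\sum_{i=0}^{p-1}g(z+i/p)=\frac{1-p^{-2}}6+\frac{g(pz)}{p^2}\ge\frac18 .
\]
Thus, for $1\le t\le T$, every edge $e$ and every node $i$,
\begin{equation}\label{eq:fresh}
\E\big[g(\hat y_e^{(t)})\mid\mathcal{F}_{t-1}\big]\ge\frac18,\qquad
\E\big[g((\bB\hat\by^{(t)})_i)\mid\mathcal{F}_{t-1}\big]\ge\frac18 .
\end{equation}

\paragraph{Step 3: proof of (2).}
An integer-valued random variable with mean $z$ has variance at least $g(z)$. Applied to $(\bB\by^{(\tau)})_i$, this and \eqref{eq:fresh} give $\E\|\bB\beps^{(\tau)}\|^2\ge n/8$ for $1\le\tau\le T$. With unit speeds, $\bM=\bW$ and $\bB\beps^{(\tau)}\perp\mathbf{u}_1$. By \eqref{eq:dec}, the orthogonality of different rounds, and Lemma \ref{lem:sos},
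\[
\sum_{t=1}^{2m}\E\|\bDelta^{(t)}\|^2\ge\sum_{\tau=1}^m\sum_{r<m}\E\|Q_r(\bW)\bB\beps^{(\tau)}\|^2\ge\frac{mn}{32\gamma}.
\]
Dividing by $2mn$ proves (2).

\paragraph{Step 4: proof of (1).}
Let $v=\sum_{r<m}\|\bc_{k,r}\|^2$. Since $\bA=\bI/D$, Lemma \ref{lem:sos} gives
\[
v\ge\frac{D\Gamma_k}{4\gamma}\ge\frac{D\tilde s_k}{8\gamma},\qquad \|\bc_{k,r}\|_\infty^2\le D\Gamma_k\le4\gamma v .
\]
For $1\le j\le n$, put $Z_j=-\sum_{r<m}\langle\bc_{k,r},\beps^{(jm-r)}\rangle$. Then $\Delta_k^{(jm+1)}-Z_j$ is $\mathcal{F}_{(j-1)m}$-measurable. Let $\ell=\min\{\log n,1/(4\gamma)\}$. Given $\mathcal{F}_{t-1}$ and $\bm\xi_t$, the errors $\varepsilon_e^{(t)}$ are independent with variances $g(\hat y_e^{(t)})$. So \eqref{eq:fresh} gives $\E(\Delta_k^{(m+1)})^2\ge v/8$, which proves (1) when $\ell<45$.

Now let $\ell\ge45$ and $\theta=\pm\sqrt{\ell/v}$, so that $|\theta|\,\|\bc_{k,r}\|_\infty\le1$. We have $e^z\ge1+z+z^2/3$ for $|z|\le1$, and $1+z\ge e^{3z/4}$ for $0\le z\le1/12$. Hence, if $\|\bc\|_\infty\le1$,
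\[
\E\big[e^{\langle\bc,\beps^{(t)}\rangle}\mid\mathcal{F}_{t-1},\bm\xi_t\big]\ge\exp\Big(\frac14\sum_ec_e^2\,g(\hat y_e^{(t)})\Big).
\]
By Jensen's inequality and \eqref{eq:fresh}, the expectation given $\mathcal{F}_{t-1}$ alone is at least $e^{\|\bc\|^2/32}$. Iterating this bound, and Hoeffding's upper bound, over $m$ rounds gives
\[
\E[e^{\theta Z_j}\mid\mathcal{F}_{(j-1)m}]\ge e^{\ell/32},\qquad \E[e^{2\theta Z_j}\mid\mathcal{F}_{(j-1)m}]\le e^{\ell/2}\le\sqrt n .
\]
By the Paley--Zygmund inequality, $\theta Z_j\ge\ell/32-\log2\ge\ell/64$ with conditional probability at least $1/(4\sqrt n)$. Choose the sign of $\theta$ to agree with that of $\Delta_k^{(jm+1)}-Z_j$. On the resulting event, $|\Delta_k^{(jm+1)}|\ge\sqrt{\ell v}/64$. This happens for some $j\le n$ with probability at least $1-e^{-\sqrt n/4}\ge1/2$, which proves (1).\qed

\section{Proof of Theorem \ref{thm:stall}}
We show that the rounding errors of one round force enough rounding in the next. Put $\kappa=\beta/(d+1)$, so that $\kappa\le0.01$ and $d\kappa\ge1.49$. Let $\pi_e^{(t)}\in[0,1/2]$ be the distance from $\hat y_e^{(t)}$ to a nearest integer. Then $y_e^{(t)}$ differs from that integer by a Bernoulli variable of mean $\pi_e^{(t)}$, with a sign determined by $\hat y_e^{(t)}$. Let $\nu_e^{(t)}=\min\{\pi_e^{(t)},\kappa\}$. Call round $t$ \emph{active} if
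\[
\sum_{e\ni i}\nu_e^{(t)}\ge0.2\qquad\text{for every node }i .
\]
Round $0$ is active, because each node has at least $d/4$ edges with $\nu_e^{(0)}=1/(d+1)$.

Condition on a history for which round $t$ is active. Fix a node $j$, and condition also on the roundings in round $t$ of the edges at $j$. For $i\in\mathcal{N}_j$,
\[
\hat y_{ij}^{(t+1)}=(\beta-1)y_{ij}^{(t)}+\kappa\big(x_i^{(t+1)}-x_j^{(t+1)}\big)
\]
now depends only on the roundings of the other edges at $i$. These edge sets are disjoint for different $i$, since there are no triangles. Thus the variables $\nu_{ij}^{(t+1)}$, $i\in\mathcal{N}_j$, are conditionally independent.

Generate the Bernoulli variable of each such edge $e$ in two stages. With probability $2\nu_e^{(t)}$ use a fair coin. Otherwise use a coin of mean $(\pi_e^{(t)}-\nu_e^{(t)})/(1-2\nu_e^{(t)})$. The values $\nu_e^{(t)}$ on the other edges at $i$ sum to at least $0.2-\kappa\ge0.19$. So at least one of these edges uses a fair coin with probability at least $1-e^{-0.38}$.

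On that event, fix everything except the first fair coin. Then $\hat y_{ij}^{(t+1)}$ takes two values at distance $\kappa$ with equal probability. Their distances to $\mathbb{Z}$ sum to at least $\kappa$, and this remains true when each distance is truncated at $\kappa$. Hence the conditional mean of $\nu_{ij}^{(t+1)}$ is at least
\begin{equation}\label{eq:edgeact}
\frac\kappa2\big(1-e^{-0.38}\big)\ge0.158\,\kappa .
\end{equation}
The sum over $i\in\mathcal{N}_j$ therefore has conditional mean at least $0.235$. Its terms lie in $[0,\kappa]$, and $d\kappa^2\le4/d$. By Hoeffding's inequality, the sum is below $0.2$ with probability at most $\exp(-0.035^2d/2)\le e^{-d/2000}$. A union bound over nodes and rounds shows that all rounds up to $e^{d/2000}/(2n)$ are active with probability at least $1/2$.

Let $t$ be as in the theorem and let $1\le\tau<t$. By \eqref{eq:edgeact}, every edge satisfies
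\[
\E\big(\varepsilon_e^{(\tau)}\big)^2=\E\big[\pi_e^{(\tau)}(1-\pi_e^{(\tau)})\big]\ge\tfrac12\E\nu_e^{(\tau)}\ge\tfrac14\cdot0.158\,\kappa\ge\frac\kappa{27}.
\]
Errors on different edges or in different rounds are uncorrelated. Using \eqref{eq:dec}, Lemma \ref{lem:sos} and $\kappa D=\beta$, we get
\[
\E\big(\Delta_k^{(t)}\big)^2\ge\frac\kappa{27}\sum_{r<m}\|\bc_{k,r}\|^2\ge\frac\kappa{27}\cdot\frac{D\Gamma_k}{2\beta\gamma}=\frac{\Gamma_k}{54\gamma}\ge\frac1{120\gamma},
\]
because $\Gamma_k\ge(1-1/n)/2\ge0.49$. Finally, $\Delta_k^{(t)}$ has mean zero and $\tilde x_k^{(t)}$ is deterministic, so $\E(x_k^{(t)}-\bar x)^2\ge\E(\Delta_k^{(t)})^2$.\qed

\section{Proof of Theorem \ref{thm:neg}}
\paragraph{Proof of (1).}
By Lemma \ref{lem:cont} and $s_k\ge1$,
\begin{equation}\label{eq:slack}
\tilde x_k^{(t)}-\sum_{e\ni k}|\tilde y_e^{(t)}|\ge\bar xs_k-(\sqrt{s_k}+\sqrt2)\sqrt nK\ge s_k\Big(\bar x-\frac52\sqrt nK\Big).
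\end{equation}

\paragraph{Proof of (2).}
We apply the decomposition to the flows. Let $\bm\eta^{(t)}=\bA^{-1/2}(\by^{(t)}-\tilde\by^{(t)})$ and $\bm\eta^{(-1)}=\mathbf{0}$. For $t\ge0$,
\[
\bm\eta^{(t)}=(\beta-1)\bm\eta^{(t-1)}+\beta\bC^\top\bS^{-1/2}\bDelta^{(t)}+\bA^{-1/2}\beps^{(t)},
\]
and $\bS^{-1/2}(\bDelta^{(t+1)}-\bDelta^{(t)})=-\bC\bm\eta^{(t)}$. Put $\bW'=\bI-\bC^\top\bC$, whose eigenvalues lie in $(-1,1]$. Subtracting consecutive rounds gives
\[
\bm\eta^{(t+1)}=\beta\bW'\bm\eta^{(t)}-(\beta-1)\bm\eta^{(t-1)}+\bA^{-1/2}(\beps^{(t+1)}-\beps^{(t)}).
\]
Therefore $\bm\eta^{(t)}=\sum_{r=0}^t(Q_r-Q_{r-1})(\bW')\bA^{-1/2}\beps^{(t-r)}$.

Let $\bm\sigma$ have entries $\pm1$ on the edges at $k$ and zero elsewhere, and let $\mathbf{v}=\bA^{1/2}\bm\sigma$. By \eqref{eq:Qsum}, $\langle\bm\sigma,\by^{(t)}-\tilde\by^{(t)}\rangle$ is a linear form in the errors whose squared coefficients sum to at most
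\[
\frac{2D}{\beta\gamma}\mathbf{v}^\top(\bI+\bW')^{-1}\mathbf{v}
=\frac D{\beta\gamma}\Big(\|\mathbf{v}\|^2+(\bC\mathbf{v})^\top(\bI+\bW)^{-1}\bC\mathbf{v}\Big)\le\frac{7D}\gamma .
\]
The equality is the Woodbury identity. For the inequality, note that $\|\mathbf{v}\|^2=a_k\le1$ and $\|\bC\mathbf{v}\|_1\le2$. By Lemma \ref{lem:res}, every entry of the positive definite matrix $(\bI+\bW)^{-1}$ has absolute value at most $3/2$.

Under edge rounding, apply Lemma \ref{lem:conc} with $d+\ell$ in place of $\ell$, and take a union bound over the at most $2^d$ choices of $\bm\sigma$. With probability at least $1-e^{-\ell}$,
\[
\sum_{e\ni k}|y_e^{(t)}-\tilde y_e^{(t)}|\le\sqrt{7D(d+\ell)/(2\gamma)} .
\]
By Theorem \ref{thm:upper}, $|\Delta_k^{(t)}|\le\sqrt{5Ds_k\ell/(4\gamma)}$ with probability at least $1-2e^{-\ell}$. Since $\sqrt{7/2}+\sqrt{5/4}<3$, the two bounds sum to at most $3s_k\sqrt{D(d+\ell)/\gamma}$. This is at most the right side of \eqref{eq:slack}. A union bound over $k$ and $t$ proves the claim. Under token rounding, the threshold $\sqrt{2dV\ell}$ in Lemma \ref{lem:conc} multiplies both bounds by $2\sqrt d$.

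\paragraph{Proof of (3).}
We make one node resonate with an oscillation spread over the whole graph. The mechanism resembles the coupled oscillators of \cite{gs}. Let $n=4h+1$. Take two disjoint copies of $K_{h,h}$ and a hub $o$ joined to all nodes on one side of each copy. Let $U$ be the $2h$ neighbors of $o$, and let $U'$ be the other $2h$ nodes. Then $d=2h$ and $\alpha_e=1/(n-1)$.

The vector equal to $1$ on one copy, $-1$ on the other and $0$ at $o$ has sum zero and Rayleigh quotient $1/2$ for $\bB\bB^\top$. Hence $1-\lambda\le1/(2(n-1))$. By \eqref{eq:gamma}, every $\beta\ge\bopt$ has $\gamma\le2/\sqrt{n-1}$.

The vectors of sum zero that are constant on $U$ and on $U'$ form an invariant plane. In the coordinates $(x_o-x_U,\ x_U-x_{U'})$, the matrix $\bB\bB^\top$ acts on this plane as
\[
\begin{bmatrix}2h+1&-h\\-1&2h\end{bmatrix},
\]
which has eigenvalues $(n\pm\sqrt n)/2$. The corresponding eigenvalues of $\bM$ satisfy
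\[
\mu_\pm=\frac12\pm\frac1{2\sqrt n}+\mathcal{O}(1/n),\qquad \mu_+-\mu_-=\frac{\sqrt n}{n-1}.
\]
Start with load $\bar x$ at $o$, $\bar x+K$ on $U$ and $\bar x-K$ on $U'$. Then $\tilde x_o^{(t)}-\bar x$ is a fixed linear combination of $P_t(\mu_+)$ and $P_t(\mu_-)$. It equals $0$ at $t=0$ and $K/2$ at $t=1$, so
\begin{equation}\label{eq:hub}
\tilde x_o^{(t)}-\bar x=\frac K2\cdot\frac{P_t(\mu_+)-P_t(\mu_-)}{\mu_+-\mu_-}.
\end{equation}
Solving the recursion for $P_t$ gives
\[
P_t(\mu_\pm)=(1-\gamma)^{t/2}\Big(\cos t\vartheta_\pm+\frac\gamma\beta\cot\vartheta_\pm\sin t\vartheta_\pm\Big),\qquad
\cos\vartheta_\pm=\frac{\beta\mu_\pm}{2\sqrt{1-\gamma}} .
\]
Since $\beta/(2\sqrt{1-\gamma})=1+\mathcal{O}(1/n)$, we have $\vartheta_\pm=\pi/3\mp(3n)^{-1/2}+\mathcal{O}(1/n)$. Choose $t\equiv5\pmod6$ with $\sqrt n-6<t\le\sqrt n$. Then $(1-\gamma)^{t/2}\ge e^{-1}-o(1)$, the terms with the factor $\gamma/\beta$ are $o(1)$, and
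\[
\cos t\vartheta_+-\cos t\vartheta_-=2\sin\frac{t\pi}3\,\sin\frac t{\sqrt{3n}}+o(1)=-\sqrt3\sin\frac1{\sqrt3}+o(1).
\]
These estimates are uniform in $\beta\ge\bopt$. Because $\sqrt3\sin(1/\sqrt3)/(2e)>0.173>1/6$, equation \eqref{eq:hub} gives $\tilde x_o^{(t)}\le\bar x-\sqrt nK/6<0$ for all sufficiently large $n$.\qed

\end{document}
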